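\documentclass[10pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\mD}{\mathcal D}
\newcommand{\mS}{\mathcal S}
\newcommand{\RR}{\mathrm{Ridgeless}_k(\mD)}
\newcommand{\RRa}{\mathrm{Ridgeless}_{k,\alpha}(\mD)}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\sgn}{\operatorname{sgn}}

\title[Ridgeless Interpolation with Shallow ReLU$^k$ Networks]{Ridgeless Interpolation with Shallow ReLU$^k$ Networks in $1D$ is Rigid Away from Blocks of One-Signed Curvature and Generalizes at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For every integer $k\geq1$ and every scalar dataset, we describe all one layer networks with activation $\mathrm{ReLU}^k$ and a polynomial unit that fit the data with the least weight penalty, the penalty being matched to the activation. The case $k=1$ is the theorem of Hanin and of Debarre, Denoyelle, Unser and Fageot. We prove that all these interpolants coincide outside certain disjoint intervals, on which the only constraint is that the $k$-th derivative be monotone in a prescribed direction. The intervals are found by counting the knots of any one interpolant. This gives a necessary and sufficient condition for uniqueness, the exact envelope of the solutions, and their least width. We show that for $k\geq2$ no nearest neighbor rule can produce the solution set. Nevertheless, the size of every solution is controlled by nearby data, with exponentially decaying weights that do not depend on the spacing of the inputs. Optimal uniform error rates follow, also for ordinary weight decay.
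\end{abstract}

\maketitle

\section{Introduction}
An overparameterized neural network can fit its training set in many ways, and its predictions between training points depend on which fit is chosen. Weight decay is the simplest rule for making this choice. It is a rule about parameters, however, and there are few models for which we know all the functions it selects.

One such model is the one layer ReLU network with scalar input and a linear unit. Here weight decay penalizes the total variation of the slope \cite{SESS}. Hanin \cite{Han} and Debarre, Denoyelle, Unser and Fageot \cite{DDUF} found all the optimal interpolants. They are convex or concave along runs of datapoints whose discrete curvatures agree in sign, and they connect the dots elsewhere. Later articles changed the penalty \cite{BF,NN}, allowed several outputs \cite{NSN}, or passed to classification \cite{Dra}. All of them concern piecewise linear functions, which can be straightened between two datapoints without being altered anywhere else.

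We consider the activation $\mathrm{ReLU}^k$ for any $k\geq1$. When $k\geq2$, straightening is unavailable and there is no analog of the connect-the-dots interpolant. Our contributions are the following.
\begin{enumerate}
\item We extend the description of all optimal interpolants from $k=1$ to every $k$, with no assumption on the data (Theorem \ref{T:main}). We also determine when the interpolant is unique, which values it can take at each point, and how few neurons it can have.
\item We bound every optimal interpolant locally in terms of the data, with constants depending only on $k$. We also show that it recovers the sign of the $(k+1)$-st derivative of a smooth target (Theorem \ref{T:local}). The bound gives generalization at the optimal rate (Corollary \ref{C:gen}).
\item We prove that the nearest neighbor character of the ReLU theorem is lost for every $k\geq2$ (Proposition \ref{P:nonlocal}).
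\end{enumerate}

\subsection{Setup and Informal Statement of Results}
Fix $k\geq1$ and a dataset
\[
\mD=\{(x_i,y_i),\ i=1,\ldots,m\},\qquad x_1<\cdots<x_m,\qquad m\geq k+2.
\]
Following \cite{PN}, we use the networks and the penalty
\[
z(x;\theta)=P(x)+\sum_{j=1}^n v_j[w_jx+b_j]_+^k,\qquad C(\theta)=\frac12\sum_{j=1}^n\left(|v_j|^2+|w_j|^{2k}\right),
\]
where $[t]_+=\max\{t,0\}$ and $P$ is a polynomial of degree at most $k$. Let $\RR$ be the set of network functions that interpolate $\mD$ with the least value of $C(\theta)$ over all widths $n$. For $k=1$ this is the space studied in \cite{Han}. As there, $P$ and the biases are not penalized.

The network functions are exactly the \emph{splines} of degree $k$, that is, the $f\in C^{k-1}(\R)$ made of finitely many polynomial pieces of degree at most $k$. For such $f$ we write
\[
\mu_f:=D^{k+1}f=\sum_t c_t\delta_t .
\]
The points $t$ with $c_t\neq0$ are the \emph{knots} of $f$, and the \emph{sign} of a knot is that of $c_t$. The least width of a network computing $f$ is its number of knots. We think of $\mu_f$ as a curvature of order $k$. The data estimate it through the divided differences
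\[
s_j:=k!\,[x_j,\ldots,x_{j+k}]y,\qquad \Delta_j:=s_{j+1}-s_j\quad(1\leq j\leq M:=m-k-1).
\]

\begin{theorem}[Informal Statement of Theorem \ref{T:main}]
Take any one element of $\RR$ and mark the stretches of data along which it has a surplus of knots of one sign, relative to one knot for every two datapoints. The other elements of $\RR$ are obtained by changing it on these stretches in any way that preserves the fit and the sign of the knots.
\end{theorem}

\subsection{Statement of Results and Relation to Prior Work}
We call $I_i=[x_i,x_{i+1}]$ a \emph{cell}. A \emph{data interval} is an interval $J=[x_a,x_b]$ with $a<b$, and $\ell(J)=b-a$ is its number of cells. Fix a spline $f$ and a sign $\epsilon$. For data intervals $K\subseteq J$, let $\beta(K)\in\{0,1,2\}$ be the number of endpoints that $K$ shares with $J$, and set
\[
\ind_J(K):=2\,\#\{\text{knots of sign $\epsilon$ interior to }K\}+\#\{\text{knots of sign $\epsilon$ at the shared endpoints}\}.
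\]
We say that $J$ is \emph{saturated} for $f$, with sign $\epsilon$, if
\begin{equation}\label{E:sat}
\ind_J(K)\geq \ell(K)+k\,(\beta(K)-1)\qquad\text{for every data interval }K\subseteq J.
\end{equation}
The saturated intervals that are maximal under inclusion are the \emph{blocks} of $f$.

\begin{theorem}\label{T:main}
Fix any $f_0\in\RR$. Its blocks are pairwise disjoint, each block $J$ has a single sign $\epsilon_J$, and neither the blocks nor their signs depend on $f_0$. A spline $f$ interpolating $\mD$ belongs to $\RR$ if and only if
\begin{enumerate}
\item $f=f_0$ outside the blocks;
\item for each block $J$, all knots of $f$ in $J$, endpoints included, have sign $\epsilon_J$.
\end{enumerate}
Moreover, the following hold.
\begin{enumerate}
\setcounter{enumi}{2}
\item \emph{Location.} Every block $J$ lies in $[x_{k+1},x_{m-k}]$, and $\sgn\Delta_j=\epsilon_J$ whenever $x_{j+1},\ldots,x_{j+k}\in J$.
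\item \emph{Uniqueness.} $\RR=\{f_0\}$ if and only if $f_0$ satisfies $\ind_J(J)<\ell(J)+k$ for both signs and every data interval $J$.
\item \emph{Envelope.} There are $f^+,f^-\in\RR$ such that every $f\in\RR$ satisfies
\[
(-1)^if^-\leq(-1)^if\leq(-1)^if^+\quad\text{on }I_i,\qquad i=1,\ldots,m-1.
\]
They differ at every point of a block other than the $x_i$.
\item \emph{Width.} If $f_0$ has $n_0$ knots outside the blocks, then the least width of an element of $\RR$ is
\[
n_0+\sum_{\text{blocks }J}\left\lceil\frac{\ell(J)+k}{2}\right\rceil .
\]
\end{enumerate}
\end{theorem}

The proof is in \S\ref{S:main}. Since $\RR$ is convex, every value between $f^-(x)$ and $f^+(x)$ is attained. The theorem generates $\RR$ in four steps.
\begin{enumerate}
\item[\underline{Step 1}] \textbf{Find one solution} $f_0$ of the convex problem in Theorem \ref{T:prior} below.
\item[\underline{Step 2}] \textbf{Count its knots} and read off the blocks from \eqref{E:sat}.
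\item[\underline{Step 3}] \textbf{Copy $f_0$} outside the blocks.
\item[\underline{Step 4}] \textbf{Fill each block $J$} with any spline that fits the data, joins $f_0$ in $C^{k-1}$, and creates only knots of sign $\epsilon_J$.
\end{enumerate}

Let us recover the main theorem of \cite{Han}. For $k=1$ we may take $f_0$ to be the connect-the-dots interpolant \cite{SESS}, whose knots are the datapoints of nonzero discrete curvature. Apply \eqref{E:sat} to the end cells of $J$ and to pairs of adjacent cells. It forces every datapoint in $J$ to be a knot of sign $\epsilon$. Conversely, in that case $\ind_J(K)=2\ell(K)-2+\beta(K)$, so \eqref{E:sat} holds. The blocks are thus the maximal runs of two or more datapoints whose curvatures have the same nonzero sign, and (1)--(2) become Hanin's description. For $k=1$, parts (4)--(6) are in \cite{DDUF}.

Our starting point is the following known translation to function space.

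\begin{theorem}[\cite{PN}; see \cite{FJ,dB} for existence]\label{T:prior}
The set $\RR$ is nonempty. It consists of the interpolating splines that minimize $\|D^kf\|_{TV}=\sum_t|c_t|$.
\end{theorem}

Indeed, a neuron contributes to $\mu_f$ a point mass of size $k!\,|v||w|^k$, and $\frac12(|v|^2+|w|^{2k})\geq|v||w|^k$, with equality after rescaling. Existence is part of Lemma \ref{L:dual}. Uniqueness in special cases was obtained by Pinkus \cite{Pin}. We know of no earlier description of the whole solution set for $k\geq2$. Theorem \ref{T:main} also applies to a strictly convex loss plus a positive multiple of $C(\theta)$, since the fitted values are then unique and the minimizers are their ridgeless interpolants. This covers the locally adaptive regression splines of \cite{MvdG}.

Our second theorem allows more penalties. For $0<\alpha\leq1$, let $\RRa$ be the set of interpolating splines that minimize $\sum_t|c_t|^\alpha$. The choice $\alpha=1$ gives $\RR$. Ordinary weight decay $\frac12\sum_j(v_j^2+w_j^2)$ gives $\alpha=2/(k+1)$, by the same rescaling and the subadditivity of $c\mapsto|c|^\alpha$.

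\begin{theorem}\label{T:local}
There are $C>0$ and $\lambda\in(0,1)$, depending only on $k$, with the following properties.
\begin{enumerate}
\item For every dataset and every $\alpha\in(0,1]$, the set $\RRa$ is nonempty, and each of its elements satisfies
\begin{equation}\label{E:local}
\sum_{t\in I_i}|c_t|^\alpha\leq C\sum_{j=1}^M\lambda^{|i-j|}|\Delta_j|^\alpha,\qquad i=1,\ldots,m-1.
\end{equation}
\item Let the inputs be equally spaced and let $y_j=f_*(x_j)$, where $D^kf_*$ is $L$-Lipschitz and $L>0$. Let $\gamma\in(0,1]$, let $R\geq C\gamma^{-1}\log(2/\gamma)$ be an integer, and let $R<i<m-R$. If $\epsilon D^{k+1}f_*\geq\gamma L$ almost everywhere on $[x_{i-R},x_{i+1+R}]$, then for every $f\in\RR$ all knots of $f$ in $I_i$ have sign $\epsilon$.
\end{enumerate}
\end{theorem}

We prove this in \S\ref{S:local}. For $k=1$, a localized estimate with three terms on the right of \eqref{E:local} appears in \cite{Han}. As it does there, localization leads to generalization.

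\begin{corollary}[Optimal generalization]\label{C:gen}
Let $1\leq r\leq k+1$ be an integer and let $y_i=f_*(x_i)$, where $D^{r-1}f_*$ is $L$-Lipschitz. Put $h=\max_i(x_{i+1}-x_i)$. If $r<k$, assume that the inputs are equally spaced; if $r\geq k$, they are arbitrary. Then
\[
\sup_{f\in\RRa}\ \sup_{x\in[x_1,x_m]}|f(x)-f_*(x)|\leq C_{k,\alpha}\,Lh^r.
\]
When $r=k$, every $f\in\RRa$ also satisfies $\|D^kf\|_\infty\leq C_{k,\alpha}L$.
\end{corollary}

\begin{proof}
Constants in this proof depend only on $k$ and $\alpha$. We first check that $|\Delta_j|\leq CLh^{r-k}$. Recall that $s_j$ is a weighted average over $K_j=[x_j,x_{j+k}]$ of the $k$-th derivative of any interpolant for which this derivative is bounded. Applied to $f_*$, this gives the claim for $r=k$ and $r=k+1$. For $r<k$, the number $h^k\Delta_j$ is a forward difference of $f_*$ of order $k+1$, so its size is at most $2^{k+1-r}Lh^r$.

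Since $\sum|c_t|\leq(\sum|c_t|^\alpha)^{1/\alpha}$, the estimate \eqref{E:local} gives $|\mu_f|(I_i)\leq CLh^{r-k}$ for every $i$. Hence
\begin{equation}\label{E:osc}
|D^kf-s_j|\leq CLh^{r-k}\qquad\text{on }K_j.
\end{equation}
For $r=k$ this bounds $D^kf$, because $|s_j|\leq L$ and an optimal $f$ has no knots outside $(x_1,x_m)$.

Let $\pi$ be the polynomial of degree at most $k$ through the data in $K_j$, so that $D^k\pi=s_j$. The function $f-\pi$ has $k+1$ zeros in $K_j$, an interval of length at most $kh$. By Rolle's theorem and \eqref{E:osc}, $|f-\pi|\leq CLh^r$ there. If $r\geq k$, then $f_*$ also satisfies \eqref{E:osc}, so $|f_*-\pi|\leq CLh^r$. If $r<k$, the same bound follows by subtracting a Taylor polynomial of degree $r-1$, since interpolation at $k+1$ equally spaced points has a norm depending only on $k$. The intervals $K_j$ cover $[x_1,x_m]$.
\end{proof}

No method has a better worst-case rate, because a bump of height comparable to $Lh^r$ can be hidden in the longest cell. The case $k=r=1$ is Hanin's Lipschitz bound, up to the constant. Li, Shi and Zhou \cite{LSZ} recently obtained $L_2$ rates for minimum-norm $\mathrm{ReLU}^k$ interpolation in any dimension, for targets of finite weighted variation norm. Corollary \ref{C:gen} is one dimensional, but its bound is uniform, and for $r\leq k$ it allows $\|D^kf_*\|_{TV}=\infty$.

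Finally, Step 1 above is global, and this cannot be avoided.

\begin{proposition}[No nearest neighbor rule]\label{P:nonlocal}
Let $k\geq2$ and $R\geq1$.
\begin{enumerate}
\item On any $m=2k+2R+2$ inputs there are two datasets, differing only in the last $k+1$ labels and by arbitrarily little, with the following property. The first has a unique ridgeless interpolant, and for the second all of $[x_{k+1},x_{m-k}]$ is a block.
\item For $k=2$ there are two datasets on the inputs $-2,-1,\ldots,2R+3$, differing only in the last label and by $2^{-R}$, with the following property. The first has a unique ridgeless interpolant $f_0$, and the second has a ridgeless interpolant $f_1$ with $f_1(1/2)-f_0(1/2)=3/8$.
\end{enumerate}
\end{proposition}

The proof is in \S\ref{S:nonlocal}.

\section{Acknowledgements}
Several tools below are borrowed. The reformulation through B-splines and its dual go back to \cite{dB}, and dual certificates are the method of \cite{DDUF} for $k=1$. Counting sign changes of splines is classical \cite{dBS}, and \eqref{E:sat} is a condition of Schoenberg--Whitney type. The weights $2$ and $1$ in the index come from Markov--Krein theory \cite{KS}. Once a block has been identified, $f^\pm$ correspond on it to the principal representations of that theory, which Micchelli and Pinkus \cite{MP} developed for splines together with the link to one-sided approximation. See also \cite{PW} for bounds on higher order convex interpolants. We prove directly what we need of this. The iteration in \S\ref{S:local} is Widman's hole-filling device \cite{Wid}.

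\section{Proof of Theorem \ref{T:main}}\label{S:main}
The proof runs as follows. Duality confines the knots of every solution to the extrema of a single spline $\eta$. The key step, Proposition \ref{P:rigid}, shows that a nonconstant spline has too few extrema to support the difference of two solutions. This gives (1) and (2), with the blocks replaced by the intervals on which solutions differ (Proposition \ref{P:free}). Proposition \ref{P:blocks} identifies these intervals with the blocks, and Proposition \ref{P:envelope} constructs $f^\pm$.

We begin with notation. Extend the $x_i$ to an increasing sequence indexed by $\mathbb Z$, unbounded in both directions, and let
\[
N_j(t)=(x_{j+k+1}-x_j)\,[x_j,\ldots,x_{j+k+1}]\,[\,\cdot-t]_+^k
\]
be the B-splines. We use the following standard facts \cite{dBbook}. The function $N_j$ is $C^{k-1}$, positive on $(x_j,x_{j+k+1})$ and zero elsewhere. The $N_j$ sum to one. On $I_i$, the functions $N_{i-k},\ldots,N_i$ form a basis of the polynomials of degree at most $k$.

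It is convenient to allow a little more than splines. Call a measure \emph{simple} if it is a finite combination of point masses plus a compactly supported step function times $dt$. Call $f$ \emph{admissible} if
\[
f(x)=P(x)+\frac1{k!}\int[x-t]_+^k\,d\mu_f(t)
\]
with $\deg P\leq k$ and $\mu_f$ simple. Such an $f$ is piecewise polynomial and $C^{k-1}$, and $D^{k+1}f=\mu_f$. Taking divided differences shows that a measure $\mu$ yields an interpolant of $\mD$, for some and then exactly one $P$, if and only if
\begin{equation}\label{E:mom}
\int N_j\,d\mu=\Delta_j,\qquad j=1,\ldots,M.
\end{equation}
In this section a \emph{minimizer} is an admissible interpolant with the least total mass $\|\mu_f\|$.

\begin{lemma}\label{L:dual}
Some minimizer is a spline. There is $\eta=\sum_{j=1}^Ma_jN_j$ with $|\eta|\leq1$ such that an admissible interpolant $f$ is a minimizer if and only if $\eta=1$ on the support of the positive part of $\mu_f$ and $\eta=-1$ on the support of its negative part.
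\end{lemma}

\begin{proof}
The convex hull of the vectors $\pm(N_j(t))_{j=1}^M$, $t\in[x_1,x_m]$, is compact and symmetric and spans $\R^M$. It is therefore the unit ball of a norm. Let $V$ be the norm of $(\Delta_j)$. Then \eqref{E:mom} has a solution with finitely many atoms and mass at most $V$. A norming functional $(a_j)$ gives $\eta$ with $|\eta|\leq1$ and $\sum a_j\Delta_j=V$. Every solution of \eqref{E:mom} satisfies $\|\mu\|\geq\int\eta\,d\mu=V$, with equality exactly under the stated condition.
\end{proof}

Thus $\RR$ is the set of minimizers that are splines. We fix $\eta$ from now on.

For a data interval $J$, let $\mS(J)$ be the space of functions on $J$ spanned by the polynomials of degree at most $k$ and the functions $t\mapsto[x_i-t]_+^k$, $x_i\in J$. These are the splines on $J$ whose knots are datapoints. The \emph{moments on $J$} of a measure are its integrals over $J$ against elements of $\mS(J)$.

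\begin{lemma}\label{L:surgery}
Let $f$ be an admissible interpolant and $J$ a data interval. Replacing $\mu_f|_J$ by a simple measure on $J$ with the same moments gives an admissible interpolant equal to $f$ outside $J$. Conversely, suppose that an admissible interpolant $g$ equals $f$ on the two cells adjacent to $J$. Then $\mu_f$ and $\mu_g$ have the same moments on $J$, and
\begin{equation}\label{E:diff}
f(x)-g(x)=\frac1{k!}\int_J[x-t]_+^k\,d(\mu_f-\mu_g)(t),\qquad x\in J.
\end{equation}
\end{lemma}

\begin{proof}
For a measure $\nu$ on $J$, the function $\frac1{k!}\int[x-t]_+^k\,d\nu(t)$ vanishes to the left of $J$. It vanishes to the right of $J$ exactly when $\nu$ annihilates the polynomials of degree at most $k$. It vanishes at $x_i$ exactly when $\nu$ annihilates $[x_i-t]_+^k$. This proves the first claim. For the second, apply the same remarks to $(f-g)\mathbf 1_J$, whose $(k+1)$-st derivative is $(\mu_f-\mu_g)|_J$.
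\end{proof}

We next set up the counting. For a measure $\nu$ on an interval, let $Z(\nu)$ be the largest number of disjoint subintervals $A_1<A_2<\cdots$, single points allowed, whose masses are nonzero and alternate in sign. For a function $g$ put $Z(g)=Z(g\,dt)$. Unless $\nu=0$, the number $Z(\nu)$ is one more than the number of sign changes. Counts are taken on the interior of the interval unless we say otherwise.

Let $g$ be piecewise polynomial on an interval and tend to zero at $\beta$ of its ends. If $\beta=2$, assume $g\neq0$. Then
\begin{equation}\label{E:rolle}
Z(Dg)\geq Z(g)+\beta-1.
\end{equation}
To see this, choose $Z(g)$ points of continuity at which $g$ alternates in sign and adjoin the $\beta$ ends. The increments of $g$ between consecutive points alternate in sign. The same proof works if $g$ instead vanishes just outside the interval at those $\beta$ ends, provided that these endpoints are included when we count $Z(Dg)$.

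Say that $g$ is \emph{flat} at a point if $Dg,\ldots,D^{k-1}g$ vanish there. For $k=1$ this is no condition.

\begin{lemma}\label{L:count}
Let $K$ be a data interval with $\ell$ cells.
\begin{enumerate}
\item[(a)] Let $u$ be admissible, vanish at the datapoints in $K$, and vanish identically on no cell of $K$. If $u$ is flat at $\beta$ ends of $K$, then
\[
Z(D^ku)\geq\ell+1+(k-1)(\beta-1).
\]
If moreover $u$ vanishes just outside $K$ at these ends, and we include them when counting $Z(D^{k+1}u)$, then
\[
Z(D^{k+1}u)\geq Z(Du)+k(\beta-1)\geq\ell+1+k(\beta-1).
\]
\item[(b)] If $\varphi\in\mS(K)$ is nonconstant and is flat at $e$ ends of $K$, then $Z(D\varphi)\leq\ell+(k-1)(1-e)$.
\item[(c)] Let $T\subset K$ be finite, and let $w$ count its interior points twice and its points in $\partial K$ once. If a measure $\nu$ on $K$ is nonpositive off $T$, then $Z(\nu)\leq w+1$, endpoints included. If $\varphi\geq0$ is continuous and piecewise polynomial, has finitely many zeros in $K$, and vanishes on $T$, then $Z(D\varphi)\geq w$.
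\end{enumerate}
\end{lemma}

\begin{proof}
In (a), $Du$ changes sign inside each cell, so $Z(Du)\geq\ell+1$. Apply \eqref{E:rolle} to $Du,\ldots,D^{k-1}u$ and, for the second claim, to $D^ku$.

In (b), $D^k\varphi$ is constant on each cell, so $Z(D^k\varphi)\leq\ell$. Apply \eqref{E:rolle} to $D\varphi,\ldots,D^{k-1}\varphi$.

In (c), each interval of positive mass in an alternating sequence contains a point of $T$. It is adjacent to at most two sign changes, and to at most one if it contains an endpoint of $K$. Hence there are at most $w$ sign changes. Finally, $D\varphi$ is negative just before each zero of $\varphi$ and positive just after it. The points of $T$ therefore give $w$ alternating signs inside $K$.
\end{proof}

\begin{proposition}[Rigidity]\label{P:rigid}
Let $J$ be a data interval, let $u$ be admissible and vanish at the datapoints in $J$, and let $\varphi\in\mS(J)$. Assume that at each end of $J$ at least one of $u,\varphi$ is flat. Assume also that each point of the support of $D^{k+1}u$ interior to $J$ is a local extremum of $\varphi$. Then on each cell of $J$, either $u\equiv0$ or $\varphi$ is constant.
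\end{proposition}

\begin{proof}
Suppose not, and let $K$ be a maximal run of consecutive cells of $J$ on each of which $u\not\equiv0$ and $\varphi$ is nonconstant. At each end of $K$ one of $u,\varphi$ is flat. At an end of $J$ this is the hypothesis, and at any other end it follows from maximality, as both functions are $C^{k-1}$. So if $u$ is flat at $\beta$ ends of $K$ and $\varphi$ at $e$ ends, then $1-e\leq\beta-1$.

The function $\varphi$ has finitely many local extrema inside $K$, say $s$, and $D\varphi$ changes sign at each. Inside $K$, the function $D^ku$ is a step function that can jump only at these points. By Lemma \ref{L:count}(b),
\[
Z(D^ku)\leq s+1\leq Z(D\varphi)\leq\ell(K)+(k-1)(\beta-1).
\]
This contradicts Lemma \ref{L:count}(a).
\end{proof}

Call one of the cells $I_1,\ldots,I_{m-1}$ \emph{free} if two minimizers differ somewhere on it. The connected components of the union of the free cells are the \emph{free intervals}. They are pairwise disjoint data intervals.

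\begin{proposition}\label{P:free}
On each free interval $B$ we have $\eta\equiv\epsilon_B$ for some $\epsilon_B\in\{\pm1\}$, and $B\subseteq[x_{k+1},x_{m-k}]$. An admissible interpolant $f$ is a minimizer if and only if $f=f_0$ outside the free intervals and $\epsilon_B\mu_f\geq0$ on each free interval $B$.
\end{proposition}

\begin{proof}
Let $u$ be the difference of two minimizers. The function $\eta$ is flat at $x_1$ and $x_m$, and $|\eta|$ attains its maximum at each point of the support of $D^{k+1}u$. Proposition \ref{P:rigid}, applied on $[x_1,x_m]$ to every such $u$, shows that $\eta$ is constant on each free cell. Hence it is constant on $B$.

Suppose that this constant is not $\pm1$. Then no minimizer has mass near $B$, so each $u$ is a single polynomial of degree at most $k$ on a neighborhood of $B$. This polynomial vanishes on part of an adjacent cell that is not free or, if $B=[x_1,x_m]$, at $m>k$ points. So each $u$ vanishes on $B$, a contradiction.

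If $I_i\subseteq B$, the basis property and the identity $\sum_{j\in\mathbb Z}N_j=1$ show that $N_{i-k},\ldots,N_i$ all appear in $\eta$ with coefficient $\epsilon_B$. Thus $k+1\leq i\leq M$, which locates $B$. In particular, all minimizers agree on $I_1$ and $I_{m-1}$. They have no mass near $(-\infty,x_1]\cup[x_m,\infty)$, so they agree there too.

The two conditions are therefore necessary, by Lemma \ref{L:dual}. Conversely, if they hold, then $\mu_f=\mu_{f_0}$ outside the free intervals. So $\mu_f$ satisfies the sign condition of Lemma \ref{L:dual} everywhere.
\end{proof}

To identify the free intervals we compare splines with a minimizer whose measure is spread out. Call a simple measure $\rho\geq0$ \emph{nondegenerate on $J$} if $\int_J\varphi\,d\rho>0$ for every nonzero $\varphi\geq0$ in $\mS(J)$.

\begin{lemma}\label{L:spread}
If $\rho$ is nondegenerate on $J$, then for some $\kappa>0$ there is a simple measure $\bar\rho\geq\kappa\,dt$ on $J$ with the same moments.
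\end{lemma}

\begin{proof}
By compactness there is $\kappa>0$ such that the functional $\varphi\mapsto\int_J\varphi\,d\rho-\kappa\int_J\varphi\,dt$ is nonnegative on the nonnegative elements of $\mS(J)$. The point evaluations generate a closed convex cone in the dual of $\mS(J)$, since they form a compact set and all take the value $1$ on the constant function $1$. By separation, our functional lies in this cone. It is thus given by finitely many nonnegative point masses, and we add $\kappa\,dt$.
\end{proof}

\begin{lemma}\label{L:nondeg}
If $B$ is a free interval, then $\epsilon_B\mu_{f_0}$ is nondegenerate on $B$. Consequently there is a minimizer $\bar f$ with $\epsilon_B\mu_{\bar f}\geq\kappa\,dt$ on $B$ for some $\kappa>0$.
\end{lemma}

\begin{proof}
Let $\varphi\geq0$ in $\mS(B)$ satisfy $\int_B\varphi\,d\mu_{f_0}=0$. By Lemma \ref{L:surgery} the same holds for every minimizer. So on $B$ the measure of every minimizer is supported in $\{\varphi=0\}$. Differences of minimizers are flat at both ends of $B$, and every cell of $B$ is free. By Proposition \ref{P:rigid}, $\varphi$ is constant. If the constant were positive, no minimizer would have mass on $B$, and by \eqref{E:diff} all would agree there. Hence $\varphi=0$. Lemmas \ref{L:spread} and \ref{L:surgery} now produce $\bar f$, which is a minimizer by Proposition \ref{P:free}.
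\end{proof}

\begin{proposition}\label{P:blocks}
For every $f\in\RR$, the blocks of $f$ are the free intervals $B$, with signs $\epsilon_B$.
\end{proposition}

\begin{proof}
We first show that a free interval $B$ is saturated with sign $\epsilon_B$. Let $u=\epsilon_B(f-\bar f)$. On $B$, the measure $D^{k+1}u$ has a strictly negative density and is nonpositive off the knots of $f$. In particular $u$ vanishes identically on no cell of $B$. It does vanish on the cells adjacent to $B$. For a data interval $K\subseteq B$, count $Z(D^{k+1}u)$ on the interior of $K$ together with the endpoints shared with $B$. Parts (a) and (c) of Lemma \ref{L:count} give
\[
\ell(K)+1+k(\beta(K)-1)\leq Z(D^{k+1}u)\leq\ind_B(K)+1,
\]
which is \eqref{E:sat}.

It remains to show that an interval $J$ saturated with sign $\epsilon$ lies in a free interval of sign $\epsilon$. Let $\rho$ be the positive part of $\epsilon\mu_f|_J$. We claim that $\rho$ is nondegenerate on $J$. If not, some nonzero $\varphi\geq0$ in $\mS(J)$ vanishes at all knots of sign $\epsilon$ in $J$. Let $K$ be a maximal run of cells of $J$ on none of which $\varphi$ vanishes identically, and put $\beta=\beta(K)$. At the $2-\beta$ ends of $K$ not shared with $J$, the function $\varphi$ is zero and flat. By Lemma \ref{L:count}(c) and \eqref{E:sat}, on $K$ we have
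\[
Z(D\varphi)\geq\ind_J(K)+2-\beta\geq\ell(K)+1+(k-1)(\beta-1).
\]
The middle expression is positive, by \eqref{E:sat} if $\beta=2$ and trivially otherwise. So $\varphi$ is nonconstant on $K$, and we have contradicted Lemma \ref{L:count}(b) with $e=2-\beta$. This proves the claim.

The function $1-\epsilon\eta\in\mS(J)$ is nonnegative and vanishes on the support of $\rho$. By the claim, $\eta\equiv\epsilon$ on $J$, and so $\mu_f|_J=\epsilon\rho$. Replace this measure by $\epsilon\bar\rho$ from Lemma \ref{L:spread}. By Lemmas \ref{L:surgery} and \ref{L:dual} the result is a minimizer. It differs from $f$ on every cell of $J$, because its measure has a nonzero density there. Hence all cells of $J$ are free, with sign $\epsilon$.
\end{proof}

Propositions \ref{P:free} and \ref{P:blocks} prove the opening assertions of Theorem \ref{T:main}, the characterization (1)--(2), and the first half of (3).

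For the second half of (3), let $J=[x_a,x_b]$ be a block. On $I_b$ we have $\eta(t)=\epsilon_J+c(t-x_b)^k$ for some $c$. This is constant or strictly monotone, and $|\eta|\leq1$, so $\eta\neq-\epsilon_J$ inside $I_b$. The same holds inside $I_{a-1}$. Thus $\epsilon_J\mu_{\bar f}\geq0$ on $(x_{a-1},x_{b+1})$. If $x_{j+1},\ldots,x_{j+k}\in J$, then $N_j$ vanishes outside this open interval and is positive on a subinterval of $J$. Therefore $\epsilon_J\Delta_j=\epsilon_J\int N_j\,d\mu_{\bar f}>0$.

For (4), write $\iota(J)=\ind_J(J)$. If $\iota(J)<\ell(J)+k$ always, then there are no blocks and $f_0$ is unique. Otherwise fix a sign and a data interval $J$, minimal under inclusion, with $\iota(J)\geq\ell(J)+k$. Note that $\iota$ is additive when a data interval is cut at a datapoint. A data interval $K\subseteq J$ leaves $2-\beta(K)$ complementary data intervals $K'$ in $J$, and each has $\iota(K')\leq\ell(K')+k-1$ by minimality. Hence
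\[
\ind_J(K)\geq\iota(K)-(2-\beta(K))\geq\ell(K)+k-k(2-\beta(K)).
\]
This is \eqref{E:sat}, so a block exists. Then $f^+\neq f^-$ by (5), which we prove next.

By (1)--(2), elements of $\RR$ may be chosen independently on different blocks. Parts (5) and (6) thus reduce to the following statement.

\begin{proposition}\label{P:envelope}
Let $J$ be a block and $d=\ell(J)+k$. There are $f^\pm\in\RR$ that satisfy the conclusions of Theorem \ref{T:main}(5) on $J$. Every element of $\RR$ has at least $\lceil d/2\rceil$ knots in $J$, and one of $f^\pm$ has exactly this many.
\end{proposition}

\begin{proof}
After negating the labels if necessary, assume $\epsilon_J=1$. Write $\ell=\ell(J)$, fix $\sigma\in\{\pm1\}$, and define on $J$
\[
\omega=\sigma(-1)^i\ \text{ inside }I_i,\qquad\Omega(t)=\frac1{k!}\int_J\omega(x)[x-t]_+^k\,dx.
\]

\emph{Construction of $f^\sigma$.} Minimize $\int_Jq\,d\mu_{f_0}$ over $q\in\mS(J)$ with $q\geq\Omega$. The objective equals $\int_Jq\,d\mu_{\bar f}$ and $\mu_{\bar f}\geq\kappa\,dt$, so the sublevel sets are bounded and the minimum is attained. For an optimal $q$ put $\varphi=q-\Omega\geq0$. Since $D^{k+1}\Omega=(-1)^{k+1}\omega$, the function $\varphi$ has degree exactly $k+1$ on each cell. Its zero set $T$ is therefore finite.

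Some nonnegative measure on $T$ has the same moments on $J$ as $\mu_{f_0}$. Otherwise, separation gives $\psi\in\mS(J)$ with $\psi\geq0$ on $T$ and $\int_J\psi\,d\mu_{f_0}<0$. Adding a small constant, we may assume $\psi>0$ on $T$. Then $q+\tau\psi$ is feasible for small $\tau>0$ and does better than $q$, which is impossible.

Replacing $\mu_{f_0}|_J$ by this measure gives $f^\sigma\in\RR$. For any minimizer $g$, Lemma \ref{L:surgery} yields
\begin{equation}\label{E:orient}
\int_J\omega\,(f^\sigma-g)\,dx=\int_J(q-\varphi)\,d(\mu_{f^\sigma}-\mu_g)=\int_J\varphi\,d\mu_g\geq0.
\end{equation}

\emph{Its index.} Inside $J$, the measure $D^{k+1}\varphi$ is $\pm\omega\,dt$ plus point masses at the datapoints. Each point mass lies between two cells of opposite sign, so it creates no new sign change, and $Z(D^{k+1}\varphi)\leq\ell$. Applying \eqref{E:rolle} $k$ times with $\beta=0$ gives $Z(D\varphi)\leq d$. By Lemma \ref{L:count}(c), $f^\sigma$ has $\ind_J(J)\leq d$. Since $J$ is saturated for $f^\sigma$, equality holds.

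\emph{The envelope.} Let $g$ be a minimizer whose measure has a strictly positive density on $J$, and put $u=f^\sigma-g$. Every polynomial piece of $u$ on $J$ has degree $k+1$, so $Du$ has finitely many zeros there. By parts (a) and (c) of Lemma \ref{L:count},
\[
Z(Du)+k\leq Z(D^{k+1}u)\leq d+1.
\]
Thus $Du$ has at most $\ell$ sign changes in $J$. It has at least one inside each cell. So it has exactly one inside each cell and none at the datapoints. It follows that $u$ has no zero inside a cell of $J$ and that its sign alternates from cell to cell. By \eqref{E:orient}, $\omega u>0$ inside every cell of $J$.

Now let $f\in\RR$. Taking $g=(1-\tau)f+\tau\bar f$ and letting $\tau\downarrow0$ gives $\omega(f^\sigma-f)\geq0$. Taking $g=\bar f$ shows that $f^+$ and $f^-$ lie strictly on opposite sides of $\bar f$ inside each cell of $J$.

\emph{The number of knots.} Every element of $\RR$ has $\ind_J(J)\geq d$, and hence at least $\lceil d/2\rceil$ knots in $J$. If $d$ is odd, then $f^+$, having index $d$, has exactly one knot at an endpoint of $J$ and $(d+1)/2$ knots in $J$ in all. If $d$ is even, each of $f^\pm$ has either $d/2$ knots in $J$, all interior, or $d/2-1$ interior knots together with both endpoints. If both were of the second kind, $D^{k+1}(f^+-f^-)$ would have at most $d$ atoms in $J$. But Lemma \ref{L:count}(a) gives $Z(D^{k+1}(f^+-f^-))\geq d+1$. This completes the proof of the Proposition and of Theorem \ref{T:main}.
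\end{proof}

\section{Proof of Theorem \ref{T:local}}\label{S:local}
For (1), we delete the knots of an optimal interpolant in a window and repair the fit at a price paid by the data and by the knots just outside the window. Iterating over growing windows gives exponential decay. For (2), we run a similar iteration on $\eta$. The repair uses the classical stability of the B-spline basis, in the following form.

\begin{lemma}\label{L:functionals}
There is $\Gamma\geq1$, depending only on $k$, such that for each $j$ some measure $\Lambda_j$, with at most $k+1$ atoms, all in $[x_j,x_{j+k+1}]$, satisfies $\|\Lambda_j\|\leq\Gamma$ and $\int N_l\,d\Lambda_j=\mathbf 1_{\{l=j\}}$ for all $l$.
\end{lemma}

\begin{proof}
Suppose that $\sum_lb_lN_l$ equals the polynomial $\pi$ on a cell in the support of $N_j$. The de Boor--Fix formula \cite{dBF,Ram} says that $b_j$ is the value at $(x_{j+1},\ldots,x_{j+k})$ of the blossom of $\pi$. The blossom is the symmetric function of $k$ variables, affine in each, that equals $\pi$ on the diagonal.

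Use the longest of the $k+1$ cells, and rescale it to $[0,1]$. The arguments of the blossom then lie in $[-k,k+1]$. Expanding $\pi$ in the Lagrange basis for the nodes $0,1/k,\ldots,1$ expresses $b_j$ as a combination of the values of $\pi$ at these nodes. The weights are values of the blossoms of $k+1$ fixed polynomials on $[-k,k+1]^k$, so they are bounded in terms of $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:local}(1)]
We start with existence. Knots outside $(x_1,x_m)$ do not affect \eqref{E:mom} and can be deleted. If more than $M$ knots remain, their coefficients can be moved along a line while preserving \eqref{E:mom}. Consider the segment or half-line on which no coefficient changes sign. The cost is concave and nonnegative there, so it is least at an endpoint, where a knot disappears. It therefore suffices to minimize over $M$ knots in $[x_1,x_m]$ with bounded coefficients, and compactness applies.

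Now let $f\in\RRa$ and $\mu=\mu_f$, and put $E(W)=\sum_{t\in W}|c_t|^\alpha$. For $W=[x_p,x_q]$ write $W^+=[x_{p-k},x_{q+k}]$. The measure
\[
\mu|_{\R\setminus W}+\sum_{j=1}^M\Big(\int_WN_j\,d\mu\Big)\Lambda_j
\]
has finitely many atoms and satisfies \eqref{E:mom}. By optimality and subadditivity,
\[
E(W)\leq(k+1)\Gamma\sum_{j=1}^M\Big|\int_WN_j\,d\mu\Big|^\alpha.
\]
Only indices with $p-k\leq j\leq q-1$ contribute. For these, $N_j$ is supported in $W^+$, so
\[
\Big|\int_WN_j\,d\mu\Big|^\alpha=\Big|\Delta_j-\int_{W^+\setminus W}N_j\,d\mu\Big|^\alpha\leq|\Delta_j|^\alpha+\sum_{t\in W^+\setminus W}N_j(t)^\alpha|c_t|^\alpha.
\]
At each $t$ at most $k+1$ of the $N_j$ are nonzero, and each is at most $1$. Put
\[
A=(k+1)^2\Gamma,\qquad E_r=E([x_{i-rk},x_{i+1+rk}]),\qquad F_r=\sum_{\substack{1\leq j\leq M\\|j-i|\leq(r+1)k}}|\Delta_j|^\alpha.
\]
We have shown that $E_r\leq AF_r+A(E_{r+1}-E_r)$ for all $r\geq0$. Hence
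\[
E_r\leq F_r+\vartheta E_{r+1},\qquad\vartheta=\frac{A}{A+1}<1.
\]
The $E_r$ are bounded, so iteration gives
\[
E_0\leq\sum_{r\geq0}\vartheta^rF_r\leq\frac1{\vartheta(1-\vartheta)}\sum_{j=1}^M\vartheta^{|i-j|/k}|\Delta_j|^\alpha.
\]
This is \eqref{E:local} with $\lambda=\vartheta^{1/k}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:local}(2)]
Assume $\epsilon=1$ and let $h$ be the spacing. Constants depend only on $k$. By Taylor's formula, $\mu_*=D^{k+1}f_*\,dt$ satisfies \eqref{E:mom}. So $|\Delta_j|\leq(k+1)Lh$. By part (1), both $\mu=\mu_f$ and $\mu_*$ have mass at most $C_1Lh$ on each cell.

Let $\varphi=1-\eta=\sum_{j\in\mathbb Z}b_jN_j$. It takes values in $[0,2]$, and it equals $0$ at the positive knots of $f$ and $2$ at the negative ones. In particular $\varphi\,d\mu\leq0$. Put
\[
G_r=\sum_{|l-i|\leq r}\ \max_{I_l}\varphi.
\]
For $k\leq r\leq R-k$, let $W=[x_{i-r},x_{i+1+r}]$ and $\psi=\sum_{j=i-r-k}^{i+r}b_jN_j$. All these indices lie in $\{1,\ldots,M\}$, so $\int\psi\,d\mu_*=\int\psi\,d\mu$. Also, $\psi=\varphi$ on $W$ and $\psi=0$ outside $W^+$.

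A B-spline occurring in $\psi$ that is nonzero somewhere on $W^+\setminus W$ is supported on cells $I_l$ with $r-k<|l-i|\leq r+k$. Since $b_j=\int\varphi\,d\Lambda_j$, we get $|\psi|\leq\Gamma(G_{r+k}-G_{r-k})$ on $W^+\setminus W$. Therefore
\[
\int_W\varphi\,d\mu_*=\int_W\varphi\,d\mu+\int_{W^+\setminus W}\psi\,d(\mu-\mu_*)\leq C_2Lh\,(G_{r+k}-G_{r-k}).
\]
On each cell $\varphi$ is a nonnegative polynomial of degree at most $k$. By equivalence of norms, the left side is at least $c\gamma LhG_r$. The difference $G_{r+k}-G_{r-k}$ involves $4k$ cells, so
\[
\gamma G_r\leq C_3(G_{r+k}-G_{r-k})\leq8kC_3.
\]
The first inequality gives $G_{r+k}\geq(1+\gamma/C_3)G_{r-k}$. If $f$ had a negative knot in $I_i$, then $G_0=2$, and for every integer $s\geq1$ with $2ks\leq R-k$ we would have
\[
2(1+\gamma/C_3)^s\leq G_{2ks}\leq8kC_3/\gamma.
\]
This is impossible when $R\geq C\gamma^{-1}\log(2/\gamma)$ and $C$ is large enough.
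\end{proof}

\section{Proof of Proposition \ref{P:nonlocal}}\label{S:nonlocal}
Let $J=[x_{k+1},x_{m-k}]$. In both parts $J$ has $2R+1$ cells. We make two observations.

First, a spline $f$ whose knots are all positive and lie in $J$ is a ridgeless interpolant of its own values. Indeed, $\sum_{j=1}^MN_j$ takes values in $[0,1]$ and equals $1$ on $J$. So any spline $g$ with the same values has $\|\mu_g\|\geq\sum_j\Delta_j=\|\mu_f\|$.

Second, suppose that such an $f$ has one knot inside each of the first, third, \ldots, last cells of $J$, and no others. Then every data interval $K$ has $\ind_K(K)\leq\ell(K)+1<\ell(K)+k$. By Theorem \ref{T:main}(4), $f$ is the only ridgeless interpolant of its values.

For (1), take $f_0$ as in the second observation and set
\[
f_1(x)=f_0(x)+\tau\sum_{l=1}^k[x-t_l]_+^k,
\]
where $\tau>0$ and the $t_l$ are distinct new knots inside the last cell of $J$. Only the values at $x_{m-k},\ldots,x_m$ change, and by $O(\tau)$. For $f_1$, every data interval $K\subseteq J$ has $\ind_J(K)\geq\ell(K)-1$. The bound improves to $\ell(K)$ if $K$ contains the first cell of $J$, and to $\ell(K)+2k$ if it contains the last. Thus $J$ is saturated, and by Theorem \ref{T:main}(3) it is a block.

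For (2) we have $J=[0,2R+1]$. Take
\begin{align*}
f_0(x)&=10\,[x-\tfrac14]_+^2+6\sum_{j=1}^R2^{-j}[x-2j-\tfrac14]_+^2,\\
f_1(x)&=4\,[x]_+^2+\tfrac{13}2[x-\tfrac12]_+^2+\tfrac{11}2\sum_{j=1}^R2^{-j}[x-2j-\tfrac12]_+^2.
\end{align*}
The first observation applies to both functions, and the second applies to $f_0$. We use the identities
\[
4s^2-10(s-\tfrac14)^2+\tfrac{13}2(s-\tfrac12)^2=\tfrac12(s-1)(s-2)=s(s+1)-6(s-\tfrac14)^2+\tfrac{11}2(s-\tfrac12)^2.
\]
By induction on $j=0,\ldots,R$, with $s=x-2j$, they show that
\[
f_1(x)-f_0(x)=2^{-j-1}(x-2j-1)(x-2j-2)
\]
on $[2j+\frac12,2j+\frac94]$, and on all of $[2R+\frac12,\infty)$ when $j=R$. Also $f_1=f_0=0$ for $x\leq0$. So $f_1-f_0$ vanishes at every integer up to $2R+2$, equals $2^{-R}$ at $2R+3$, and equals $3/8$ at $1/2$. \qed

\end{document}
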